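\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,bbm}
\usepackage{fullpage,framed,xcolor,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\definecolor{shadecolor}{gray}{0.9}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{maintheorem}{Theorem}
\renewcommand{\themaintheorem}{\Alph{maintheorem}}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\Hil}{\mathcal{H}}
\newcommand{\B}[1]{\mathcal{L}(#1)}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\scA}{\mathscr{A}}
\newcommand{\scB}{\mathscr{B}}
\newcommand{\iden}{\mathbbm{1}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\cb}{\mathrm{cb}}
\newcommand{\reg}{\mathrm{reg}}
\newcommand{\sD}{\widetilde{D}}
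\newcommand{\sQ}{\widetilde{Q}}
\newcommand{\eI}{\epsilon_{\mathrm{I}}}
\newcommand{\eII}{\epsilon_{\mathrm{II}}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\rank}{rank}

\title{Short proofs for discriminating faithful\\ idempotent quantum channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give short proofs of the two main theorems of Singh and Bergh on discriminating finite-dimensional idempotent channels $\cP,\cQ$, each of which has a full-rank invariant state. The first says that $D(\cP\|\cQ)=\infty$ unless $\im\cQ^*\subseteq\im\cP^*$, and that this inclusion, together with a common full-rank invariant state, makes all stabilized quantum R\'enyi divergences equal to one explicit constant. We read off both bounds on the divergences from a single formula, and they give the exact error trade-off for any number of channel uses. The second says that under the inclusion alone, the stabilized sandwiched R\'enyi divergence of order $\alpha>1$ is additive. We derive this from a change of input state, adapted from the chain rule of Dupuis, Fawzi and Renner, followed by data processing. No multiplicativity theorem for norms is needed, and the argument applies to every channel $\cP$ with $\cQ\circ\cP=\cQ$, idempotent or not.
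\end{abstract}

\tableofcontents

\section{Introduction}

In quantum channel discrimination, a device implements one of two known channels, and one has to decide which after using it $n$ times. The best asymmetric error exponent is a regularized relative entropy \cite{WW19,FFRS20}, and the strong converse for it was recently proved for general finite-dimensional channels \cite{GJL26,SS26,WY26}. The regularization cannot be dropped in general \cite{FFRS20}, and it is needed for almost every pair of channels \cite{XF26}. Single-letter answers are known for structured families, such as an arbitrary channel tested against a replacer \cite{CMW16}, or two classical-quantum channels \cite{WBHK20}.

Singh and Bergh \cite{SB26} found another such family. Call a channel $\cQ:\B{\Hil}\to\B{\Hil}$ on a finite-dimensional space a \emph{faithful idempotent} if $\cQ\circ\cQ=\cQ$ and $\cQ(\iden)$ is invertible. They proved two theorems about pairs of these channels. The purpose of this paper is to give simpler proofs of both, with no loss of generality.

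\subsection*{Summary of main results}

The first theorem solves the discrimination problem when the images are nested and the channels have a full-rank invariant state in common.

\begin{shaded}
\begin{maintheorem}[Singh and Bergh]\label{thm:A}
Let $\cP,\cQ$ be faithful idempotents on $\B{\Hil}$. If $\im\cQ^*\not\subseteq\im\cP^*$, then $D(\cP\|\cQ)=\infty$ (Corollary~\ref{cor:infinite}). If $\im\cQ^*\subseteq\im\cP^*$ and some full-rank state is invariant under both channels, then
\[
D^{\cb}_{\min}(\cP\|\cQ)=D^{\cb}(\cP\|\cQ)=D^{\cb}_{\max}(\cP\|\cQ)=\log c_{\cb},
\]
with $c_{\cb}$ given explicitly in \eqref{eq:constants}. In the latter case:
\begin{enumerate}[noitemsep]
\item $\mathbf D^{\cb}(\cP^{\otimes n}\|\cQ^{\otimes n})=n\log c_{\cb}$ for every quantum R\'enyi divergence $\mathbf D$ and every $n$ (Theorem~\ref{thm:common}).
\item The Stein, Chernoff, Hoeffding and strong converse exponents are explicit in terms of $c_{\cb}$, they agree for adaptive and parallel strategies, and the strong converse property holds (Corollary~\ref{cor:common}).
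\end{enumerate}
\end{maintheorem}
\end{shaded}

The proof in \cite{SB26} begins with $\cP=\id$ and a single block of $\cQ$. It joins the blocks by a weighted pinching inequality, optimizes over probability vectors, and then reduces general $\cP$ to this case. We keep the Schmidt decomposition and the optimal input used there, but treat all blocks at once. The upper and lower bounds are then the cases $t=-1$ and $t=1$ of one formula, \eqref{eq:moments}. They determine the optimal errors for each $n$, so we need neither the quantum Chernoff bound nor the general formula for the strong converse exponent. For the infinite case, a few lines on Kraus operators replace the argument of \cite{SB26} by majorization and multiplicative domains.

The second theorem does not assume a common invariant state.

\begin{shaded}
\begin{maintheorem}\label{thm:B}
Let $\cQ$ be a faithful idempotent and $\cP$ a channel on $\B{\Hil}$ with $\cQ\circ\cP=\cQ$. For every $\alpha>1$ and all finite-dimensional channels $\Phi,\Psi:\B{A}\to\B{B}$,
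\begin{equation}\label{eq:additivity}
\sD^{\cb}_\alpha(\cP\otimes\Phi\|\cQ\otimes\Psi)=\sD^{\cb}_\alpha(\cP\|\cQ)+\sD^{\cb}_\alpha(\Phi\|\Psi).
\end{equation}
\end{maintheorem}
\end{shaded}

For idempotent $\cP$, the hypothesis $\cQ\circ\cP=\cQ$ is the inclusion $\im\cQ^*\subseteq\im\cP^*$. The additivity theorem of \cite{SB26} is the case in which $(\cP,\cQ)$ and $(\Phi,\Psi)$ are both pairs of faithful idempotents satisfying this inclusion. Its proof decomposes $\Hil$ with respect to both channels, writes the divergence through the $\alpha\to\alpha$ norms of auxiliary completely positive maps, and invokes the multiplicativity of these norms, due to Devetak, Junge, King and Ruskai \cite{DJKR06} (see also \cite{Jen06}).

We use none of these three steps. Instead, we show that for two different inputs $\rho,\sigma$ with $\supp\cQ(\rho)\subseteq\supp\cQ(\sigma)$, there is a single input $\nu$ such that
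\[
\sD_\alpha(\cP(\rho)\|\cQ(\sigma))=\sD_\alpha(\cQ(\rho)\|\cQ(\sigma))+\sD_\alpha(\cP(\nu)\|\cQ(\nu)).
\]
This identity is checked by substitution, and data processing turns it into \eqref{eq:additivity}. The idea of reweighting a state so that a R\'enyi chain rule becomes exact comes from Dupuis, Fawzi and Renner \cite[Lemma 3.1 and Corollary 3.4]{DFR20}. What we add is that the reweighting can be done inside the algebra $\im\cQ^*$, where it commutes with both channels.

Besides linear algebra, the proofs of Theorems~\ref{thm:A} and~\ref{thm:B} rely on two standard facts: the block form \eqref{eq:structure} of a faithful idempotent, and the data-processing inequality.

\subsection*{Outline}
\begin{itemize}[noitemsep]
\item Section~\ref{sec:prelim} defines the divergences and the error exponents.
\item Section~\ref{sec:main} proves the two theorems and their operational consequences.
\item Appendix~\ref{app:norm} recovers the norm formula and block bounds that accompany additivity in \cite[Theorem 3.10]{SB26}. The main text does not use them.
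\end{itemize}

\section{Preliminaries}\label{sec:prelim}

Hilbert spaces are finite-dimensional and logarithms have base two. We write $\B{\Hil}$ for the operators on $\Hil$, $d_A$ for the dimension of $A$, and $\psi=\ket\psi\bra\psi$. Powers of an operator $X\ge0$ are taken on its support, and $\Pi_X$ is the projection onto that support. The sum of the $m$ largest eigenvalues of $X\geq0$ is $\Tr_m X$. By Ky Fan's principle \cite{Bha97}, $\sum_i\bra{b_i}X\ket{b_i}\le\Tr_mX$ for any orthonormal family of at most $m$ vectors. Channels are completely positive and trace-preserving, and $\Phi^*$ is the adjoint of $\Phi$ for the trace pairing.

\subsection{Divergences}

For states $\rho,\sigma$, the min- and max-relative entropies \cite{Dat09} are
\[
D_{\min}(\rho\|\sigma)=-\log\Tr(\Pi_\rho\sigma),\qquad D_{\max}(\rho\|\sigma)=\log\inf\{\lambda:\rho\le\lambda\sigma\}.
\]
For $1<\alpha<\infty$ and $X,Y\ge0$, put
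\[
\gamma=\frac{1-\alpha}{2\alpha},\qquad \sQ_\alpha(X\|Y)=\Tr\big[(Y^\gamma XY^\gamma)^\alpha\big].
\]
Since $1+2\gamma=1/\alpha$, we have
\begin{equation}\label{eq:homogeneous}
\sQ_\alpha(X\|X)=\Tr X,\qquad \sQ_\alpha(tX\|tY)=t\,\sQ_\alpha(X\|Y)\quad(t>0).
\end{equation}
The Umegaki and sandwiched R\'enyi \cite{MDSFT13,WWY14} divergences are
\[
D(\rho\|\sigma)=\Tr\rho(\log\rho-\log\sigma),\qquad \sD_\alpha(\rho\|\sigma)=\frac1{\alpha-1}\log\sQ_\alpha(\rho\|\sigma)
\]
if $\supp\rho\subseteq\supp\sigma$, and $+\infty$ otherwise. All four divergences are additive on product states and satisfy \emph{data processing}: they do not increase when one channel is applied to both arguments (see \cite{Bei13,FL13} for $\sD_\alpha$).

As in \cite{SB26}, a \emph{quantum R\'enyi divergence} is any $\mathbf D$ that satisfies data processing and agrees on commuting states with the classical R\'enyi divergence of some fixed order in $[0,\infty]$. The four divergences above are examples. It is well known that
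\begin{equation}\label{eq:sandwich}
D_{\min}\le\mathbf D\le D_{\max}.
\end{equation}
Indeed, the classical divergence of $(1,0)$ from $(t,1-t)$ is $-\log t$ at every order. Measuring $\Pi_\rho$ sends $(\rho,\sigma)$ to this pair with $t=\Tr(\Pi_\rho\sigma)$. If $t\rho\le\sigma$ with $0<t<1$, then the channel preparing $\rho$ or $(\sigma-t\rho)/(1-t)$ sends this pair to $(\rho,\sigma)$.

For channels $\Phi,\Psi:\B A\to\B B$, the plain and stabilized divergences are
\[
\mathbf D(\Phi\|\Psi)=\sup_\nu\mathbf D(\Phi(\nu)\|\Psi(\nu)),\qquad \mathbf D^{\cb}(\Phi\|\Psi)=\mathbf D(\id_R\otimes\Phi\|\id_R\otimes\Psi),
\]
where $\nu$ runs over states and $R\cong A$. No other reference $R$ gives a larger value, by purification, data processing and the Schmidt decomposition. The regularized divergence is $\mathbf D^{\cb,\reg}(\Phi\|\Psi)=\lim_n\frac1n\mathbf D^{\cb}(\Phi^{\otimes n}\|\Psi^{\otimes n})$. We often leave identity channels on reference systems implicit.

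\subsection{Channel Discrimination}

An \emph{adaptive} strategy $\Theta$ prepares a state of the channel input and a memory, and calls the unknown channel $n$ times with arbitrary channels in between. It ends in a state $\Theta[\Phi]$ or $\Theta[\Psi]$, to which it applies a test $0\le M\le\iden$. The two error probabilities are
\[
\eI=1-\Tr(M\Theta[\Phi]),\qquad \eII=\Tr(M\Theta[\Psi]).
\]
A \emph{parallel} strategy is the special case in which one joint input is sent through $\Phi^{\otimes n}$ or $\Psi^{\otimes n}$.

For either class of strategies, let $\beta_n(\epsilon)$ be the infimum of $\eII$ subject to $\eI\le\epsilon$. Let $\eta_n(r)$ be the infimum of $\eI$ subject to $\eII\le2^{-rn}$, and let $p_n$ be the infimum of $(\eI+\eII)/2$. The \emph{Stein}, \emph{Chernoff}, \emph{Hoeffding} and \emph{strong converse} exponents are the limits of $-\frac1n\log$ of
\[
\beta_n(\epsilon),\qquad p_n,\qquad \eta_n(r),\qquad 1-\eta_n(r),
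\]
respectively. The \emph{strong converse property} says that the Stein exponent is the same for all $\epsilon\in(0,1)$.

\section{Main results}\label{sec:main}

We first recall the standard form of a faithful idempotent $\cQ$; see \cite{Lin99} and \cite[Proposition 1.5 and Chapter 6]{Wol12}. There are a decomposition $\Hil=\bigoplus_lA_l\otimes E_l$ and full-rank states $\omega_l$ on $E_l$ such that
\begin{equation}\label{eq:structure}
\cQ(X)=\bigoplus_l\Tr_{E_l}(X_{ll})\otimes\omega_l,\qquad \scA:=\im\cQ^*=\bigoplus_l\B{A_l}\otimes\iden_{E_l},
\end{equation}
where $X_{ll}$ is the $l$th diagonal block of $X$. We write this as a product:
\begin{equation}\label{eq:product}
\cQ(X)=X_\scA\,\omega,\qquad X_\scA=\bigoplus_l\Tr_{E_l}(X_{ll})\otimes\iden_{E_l}\in\scA,\qquad \omega=\bigoplus_l\iden_{A_l}\otimes\omega_l.
\end{equation}
Here $\omega>0$ commutes with $\scA$, and $(aXb)_\scA=aX_\scA b$ for $a,b\in\scA$. The channel $\id_R\otimes\cQ$ has the same form, with $R\otimes A_l$ in place of $A_l$.

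If $X\ge0$, the projection $e$ onto $\ker\cQ(X)=\ker X_\scA$ lies in $\scA$. Thus $\cQ^*(e)=e$ and $\Tr(eX)=\Tr(e\cQ(X))=0$, so that
\begin{equation}\label{eq:support}
\supp X\subseteq\supp X_\scA=\supp\cQ(X).
\end{equation}

\subsection{The Image Inclusion}

\begin{lemma}\label{lem:inclusion}
Let $\cQ$ be a faithful idempotent and $\cP(X)=\sum_iK_iXK_i^\dagger$ any channel on $\B\Hil$. The following are equivalent:
\begin{enumerate}[label=\textup{(\roman*)},noitemsep]
\item $\cQ\circ\cP=\cQ$;
\item $\supp\cP(\rho)\subseteq\supp\cQ(\rho)$ for every state $\rho$;
\item every $K_i$ commutes with $\scA$.
\end{enumerate}
If $\cP$ is idempotent, they are also equivalent to $\im\cQ^*\subseteq\im\cP^*$.
\end{lemma}

\begin{proof}
Taking adjoints, (i) says that $\cP^*$ fixes every element of $\scA$. This gives the last assertion, because the fixed points of an idempotent form its image.

For (i)$\Rightarrow$(ii), take $X=\cP(\rho)$ in \eqref{eq:support}. Now assume (ii), and let $e\in\scA$ be a projection. Since $\cQ(e)=e\cQ(\iden)e$, the operator $\sum_iK_ieK_i^\dagger$ is supported in the range of $e$, so $(\iden-e)K_ie=0$. The same argument for $\iden-e$ gives $eK_i(\iden-e)=0$. Hence $K_ie=eK_i$, and (iii) follows because projections span $\scA$. Finally, (iii) gives $\cP^*(a)=\sum_iK_i^\dagger K_ia=a$ for $a\in\scA$, which is (i).
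\end{proof}

\begin{corollary}\label{cor:infinite}
Let $\cP,\cQ$ be faithful idempotents with $\im\cQ^*\not\subseteq\im\cP^*$. Then $D(\cP\|\cQ)=\infty$, and there are parallel strategies with $\eII=0$ and $\eI\to0$ as $n\to\infty$.
\end{corollary}

\begin{proof}
Some state $\rho$ violates (ii), so $D(\cP(\rho)\|\cQ(\rho))=\infty$ and $t:=\Tr(\Pi_{\cQ(\rho)}\cP(\rho))<1$. The input $\rho^{\otimes n}$ and the test $\iden-\Pi_{\cQ(\rho)}^{\otimes n}$ give $\eII=0$ and $\eI=t^n$.
\end{proof}

\subsection{Common Invariant State}

To state the closed formula we need coordinates. Let $\cP,\cQ$ be faithful idempotents with $\scA\subseteq\scB:=\im\cP^*$. For $\cP$, equations \eqref{eq:structure} and \eqref{eq:product} read
\[
\Hil=\bigoplus_kD_k\otimes C_k,\quad \scB=\bigoplus_k\B{D_k}\otimes\iden_{C_k},\quad \cP(X)=X_\scB\,\delta,\quad \delta=\bigoplus_k\iden_{D_k}\otimes\delta_k,
\]
with full-rank states $\delta_k$. The subalgebra $\scA$ acts on each $D_k$, and its irreducible representations are the $A_l$. Writing $B_{k,l}$ for the multiplicity spaces, we may identify
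\begin{equation}\label{eq:coordinates}
D_k=\bigoplus_lA_l\otimes B_{k,l},\qquad E_l=\bigoplus_kB_{k,l}\otimes C_k.
\end{equation}
Terms with $B_{k,l}=0$ are omitted throughout.

\begin{theorem}[{\cite[Theorem 3.6]{SB26}}]\label{thm:common}
Let $\cP,\cQ$ be faithful idempotents with $\im\cQ^*\subseteq\im\cP^*$ and a common full-rank invariant state $\tau$. Then $\omega_l=\bigoplus_kh_{k,l}\otimes\delta_k$ for some operators $h_{k,l}>0$ on $B_{k,l}$. Put $m_{k,l}=\min(d_{A_l},d_{B_{k,l}})$ and
\begin{equation}\label{eq:constants}
c=\max_k\sum_l\Tr_{m_{k,l}}\big(h_{k,l}^{-1}\big),\qquad c_{\cb}=\max_k\sum_l\Tr\big(h_{k,l}^{-1}\big).
\end{equation}
For every quantum R\'enyi divergence $\mathbf D$, including $D_{\min}$, $D$ and $D_{\max}$, and every $n\ge1$,
\[
\mathbf D(\cP\|\cQ)=\log c,\qquad \mathbf D^{\cb}(\cP^{\otimes n}\|\cQ^{\otimes n})=n\log c_{\cb}.
\]
\end{theorem}

In the notation of \cite{SB26}, $h_{k,l}=p_{k,l}\tau_{k,l}$ with $p_{k,l}=\Tr h_{k,l}$.

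\begin{proof}
Invariance of $\tau$ says that $\tau_\scA\omega=\tau=\tau_\scB\delta$, so $\omega\delta^{-1}=\tau_\scA^{-1}\tau_\scB$. The left side commutes with $\scA$ and the right side lies in $\scB$. Hence both have the form $\bigoplus_{k,l}\iden_{A_l}\otimes h_{k,l}\otimes\iden_{C_k}$. This is the stated form of $\omega_l$, and $h_{k,l}>0$ because $\omega_l>0$.

Take a unit vector in some $D_k$, and Schmidt decompose each of its components:
\begin{equation}\label{eq:schmidt}
\ket\psi=\sum_{l,i}\sqrt{\mu_{l,i}}\,\ket{a_{l,i}}_{A_l}\ket{b_{l,i}}_{B_{k,l}},\qquad \mu_{l,i}>0.
\end{equation}
For each $l$ there are at most $m_{k,l}$ terms. By the form of $\omega_l$, the state $\cQ(\psi\otimes\delta_k)$ is block diagonal with respect to $\bigoplus_{k'}D_{k'}\otimes C_{k'}$. Its $k$th block is $S\otimes\delta_k$, where
\[
S=\bigoplus_l\Big(\sum_i\mu_{l,i}\ket{a_{l,i}}\bra{a_{l,i}}\Big)\otimes h_{k,l}.
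\]
We have $\ket\psi\in\supp S$, and for real $t$,
\begin{equation}\label{eq:moments}
\bra\psi S^t\ket\psi=\sum_{l,i}\mu_{l,i}^{1+t}\,\bra{b_{l,i}}h_{k,l}^t\ket{b_{l,i}}.
\end{equation}

\emph{Upper bound.} At $t=-1$ the weights cancel, and Ky Fan's principle gives $\bra\psi S^{-1}\ket\psi\le c$. Thus $S^{-1/2}\psi S^{-1/2}\le c\iden$, so $\psi\le cS$ and $\psi\otimes\delta_k\le c\,\cQ(\psi\otimes\delta_k)$. Every output state of $\cP$ is a mixture of states of the form $\psi\otimes\delta_k$. Therefore
\begin{equation}\label{eq:upper}
\cP(\rho)\le c\,\cQ(\cP(\rho))=c\,\cQ(\rho)\qquad\text{for every state }\rho.
\end{equation}

\emph{Lower bound.} Let $k$ attain the maximum defining $c$. Let the $\ket{b_{l,i}}$ be orthonormal eigenvectors of $h_{k,l}^{-1}$ for its $m_{k,l}$ largest eigenvalues $\lambda_{l,i}$, and let the $\ket{a_{l,i}}$ be any orthonormal vectors. The weights $\mu_{l,i}=\lambda_{l,i}/c$ sum to one. The state $\nu=\psi\otimes\delta_k$ is fixed by $\cP$ and has support projection $\psi\otimes\iden_{C_k}$, so \eqref{eq:moments} at $t=1$ gives
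\begin{equation}\label{eq:lower}
\Tr\big(\Pi_{\cP(\nu)}\cQ(\nu)\big)=\bra\psi S\ket\psi=\sum_{l,i}\frac{\lambda_{l,i}}{c^2}=\frac1c.
\end{equation}
Thus $D_{\max}(\cP\|\cQ)\le\log c\le D_{\min}(\cP\|\cQ)$, and \eqref{eq:sandwich} yields $\mathbf D(\cP\|\cQ)=\log c$.

\emph{References and tensor powers.} A reference $R$ replaces $A_l$ by $R\otimes A_l$ and leaves the $h_{k,l}$ unchanged. The resulting constant $c$ is at most $c_{\cb}$, with equality when $R\cong\Hil$. So \eqref{eq:upper} and \eqref{eq:lower} give
\begin{equation}\label{eq:two-facts}
c_{\cb}\cQ-\cP\ \text{ is completely positive},\qquad \Tr\big(\Pi_{\cP(\nu)}\cQ(\nu)\big)=1/c_{\cb}
\end{equation}
for some state $\nu$ on $R\otimes\Hil$ with $R\cong\Hil$. Both properties pass to $\cP^{\otimes n},\cQ^{\otimes n}$, with constant $c_{\cb}^n$ and input $\nu^{\otimes n}$. Another application of \eqref{eq:sandwich} finishes the proof.
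\end{proof}

The two properties in \eqref{eq:two-facts} also settle the operational problem. The converse below is the usual max-divergence bound on adaptive strategies (cf.\ \cite{WBHK20}).

\begin{corollary}\label{cor:common}
Under the hypotheses of Theorem~\ref{thm:common}, both adaptive and parallel strategies for testing $\cP$ against $\cQ$ satisfy
\[
\beta_n(\epsilon)=(1-\epsilon)\,c_{\cb}^{-n},\qquad p_n=\tfrac12c_{\cb}^{-n},\qquad 1-\eta_n(r)=\min\{1,\,c_{\cb}^n2^{-rn}\}
\]
for all $n\ge1$, $\epsilon\in[0,1]$ and $r\ge0$. In particular, the Stein exponent for every $\epsilon\in(0,1)$ and the Chernoff exponent equal $\log c_{\cb}$. The strong converse exponent is $\max\{0,r-\log c_{\cb}\}$. The Hoeffding exponent is $\infty$ for $r\le\log c_{\cb}$ and $0$ otherwise.
\end{corollary}

\begin{proof}
If $0\le X\le\lambda Y$ on $R\otimes\Hil$, then $\cP(X)\le c_{\cb}\cQ(X)\le c_{\cb}\lambda\,\cQ(Y)$ by \eqref{eq:two-facts}. The intermediate channels of a strategy preserve operator inequalities, so $\Theta[\cP]\le c_{\cb}^n\Theta[\cQ]$. Every adaptive strategy therefore obeys
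\[
\eII\ge(1-\eI)\,c_{\cb}^{-n}.
\]
For each $\epsilon\in[0,1]$, the input $\nu^{\otimes n}$ from \eqref{eq:two-facts} and the test $(1-\epsilon)\Pi_{\cP(\nu)}^{\otimes n}$ attain equality with $\eI=\epsilon$. The three formulas follow; for $p_n$, the best choice is $\epsilon=0$ because $c_{\cb}\ge1$.
\end{proof}

\subsection{General Case}

From now on $\cP$ need not be idempotent, and no common invariant state is assumed. We use only \eqref{eq:product}, \eqref{eq:support} and Lemma~\ref{lem:inclusion} from the preceding part of this section.

\begin{lemma}[Change of input]\label{lem:change}
Let $\cQ$ be a faithful idempotent, $\cP$ a channel on $\B\Hil$ with $\cQ\circ\cP=\cQ$, and $\alpha>1$. For all states $\rho,\sigma$ with $\supp\cQ(\rho)\subseteq\supp\cQ(\sigma)$, there is a state $\nu$ such that
\begin{equation}\label{eq:change}
\sD_\alpha(\cP(\rho)\|\cQ(\sigma))=\sD_\alpha(\cQ(\rho)\|\cQ(\sigma))+\sD_\alpha(\cP(\nu)\|\cQ(\nu)).
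\end{equation}
\end{lemma}

\begin{proof}
Define the positive semidefinite operators
\[
X=\sigma_\scA^\gamma\,\rho\,\sigma_\scA^\gamma,\qquad z=(X_\scA)^\alpha\in\scA,\qquad N=z^{-\gamma}Xz^{-\gamma},
\]
where $\sigma_\scA^\gamma$ means $(\sigma_\scA)^\gamma$. Then $N_\scA=z^{1/\alpha-2\gamma}=z$, so $\cQ(N)=z\omega$. Also $z^\gamma Nz^\gamma=X$, because $\supp X\subseteq\supp z$ by \eqref{eq:support}. Elements of $\scA$ commute with $\omega$ and, by Lemma~\ref{lem:inclusion}, with the Kraus operators of $\cP$. Hence
\[
\cQ(\sigma)^\gamma\,\cP(\rho)\,\cQ(\sigma)^\gamma=\omega^\gamma\,\cP(X)\,\omega^\gamma=\cQ(N)^\gamma\,\cP(N)\,\cQ(N)^\gamma,
\]
and so
\begin{equation}\label{eq:Q-identity}
\sQ_\alpha(\cP(\rho)\|\cQ(\sigma))=\sQ_\alpha(\cP(N)\|\cQ(N)).
\end{equation}
The operator $N$ does not depend on $\cP$. The case $\cP=\cQ$ of \eqref{eq:Q-identity}, with \eqref{eq:homogeneous}, thus shows that $\Tr N=\sQ_\alpha(\cQ(\rho)\|\cQ(\sigma))>0$. For $\nu=N/\Tr N$, homogeneity turns \eqref{eq:Q-identity} into
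\[
\sQ_\alpha(\cP(\rho)\|\cQ(\sigma))=\sQ_\alpha(\cQ(\rho)\|\cQ(\sigma))\;\sQ_\alpha(\cP(\nu)\|\cQ(\nu)).
\]
All three pairs satisfy the support condition in the definition of $\sD_\alpha$, by the hypothesis and Lemma~\ref{lem:inclusion}(ii). Taking logarithms gives \eqref{eq:change}.
\end{proof}

\begin{theorem}\label{thm:general}
Let $\cQ$ be a faithful idempotent, $\cP$ a channel on $\B\Hil$ with $\cQ\circ\cP=\cQ$, and $\alpha>1$. For every reference $R$ and all states $\rho,\sigma$ on $R\otimes\Hil$,
\begin{equation}\label{eq:chain}
\sD_\alpha(\cP(\rho)\|\cQ(\sigma))\le\sD_\alpha(\rho\|\sigma)+\sD_\alpha^{\cb}(\cP\|\cQ).
\end{equation}
Moreover, the additivity \eqref{eq:additivity} holds for all channels $\Phi,\Psi:\B A\to\B B$.
\end{theorem}

\begin{proof}
We may assume $\sD_\alpha(\rho\|\sigma)<\infty$. By data processing, $\sD_\alpha(\cQ(\rho)\|\cQ(\sigma))\le\sD_\alpha(\rho\|\sigma)$. In particular, Lemma~\ref{lem:change} applies to $\id_R\otimes\cP$ and $\id_R\otimes\cQ$, and it gives \eqref{eq:chain}.

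Let $\xi$ be a state on $R\otimes\Hil\otimes A$. Apply \eqref{eq:chain} to $\rho=\Phi(\xi)$ and $\sigma=\Psi(\xi)$, with reference $R\otimes B$:
\[
\sD_\alpha\big((\cP\otimes\Phi)(\xi)\|(\cQ\otimes\Psi)(\xi)\big)\le\sD_\alpha(\Phi(\xi)\|\Psi(\xi))+\sD^{\cb}_\alpha(\cP\|\cQ).
\]
The first term on the right is at most $\sD^{\cb}_\alpha(\Phi\|\Psi)$. This proves ``$\le$'' in \eqref{eq:additivity}, and product inputs give ``$\ge$''.
\end{proof}

This completes the proof of Theorem~\ref{thm:B}.

\begin{remark}
For the Umegaki divergence, \eqref{eq:change} holds with $\nu=\rho$ and is Petz's identity for conditional expectations \cite[Theorem 5.15]{OP93}. When $\cP=\id$ and $\cQ$ completely depolarizes one tensor factor, Lemma~\ref{lem:change} is essentially \cite[Lemma 3.1]{DFR20}. When $\cQ$ replaces its input by a full-rank state, every $\cP$ satisfies $\cQ\circ\cP=\cQ$. That case was treated by Cooney, Mosonyi and Wilde \cite{CMW16}, using completely bounded norms.
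\end{remark}

To pass from Theorem~\ref{thm:general} to error exponents, as in \cite[Corollary 3.12]{SB26}, we quote three facts that hold for any two channels $\Phi,\Psi$. They are used only in the next corollary.
\begin{enumerate}[label=(\alph*)]
\item For $\epsilon\in(0,1)$, product inputs achieve $\liminf_n-\frac1n\log\beta_n(\epsilon)\ge D^{\cb}(\Phi\|\Psi)$. This is the direct part of the quantum Stein lemma \cite{HP91}.
\item $\lim_{\alpha\downarrow1}\sD^{\cb}_\alpha(\Phi\|\Psi)=D^{\cb}(\Phi\|\Psi)$ \cite[Lemma 33]{DKQ23}.
\item For both classes of strategies, the strong converse exponent at $r>D^{\cb,\reg}(\Phi\|\Psi)$ is $\sup_{\alpha>1}\frac{\alpha-1}\alpha\big(r-\sD_\alpha^{\cb,\reg}(\Phi\|\Psi)\big)$; see \cite{FF21} and \cite[Proposition 20]{WBHK20}.
\end{enumerate}

\begin{corollary}\label{cor:general}
Let $\cQ$ be a faithful idempotent and $\cP$ a channel on $\B\Hil$ with $\cQ\circ\cP=\cQ$. Then $D^{\cb,\reg}(\cP\|\cQ)=D^{\cb}(\cP\|\cQ)$. For both classes of strategies, this is the Stein exponent for every $\epsilon\in(0,1)$, and the strong converse exponent at $r>D^{\cb}(\cP\|\cQ)$ is
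\[
\sup_{\alpha>1}\frac{\alpha-1}\alpha\big(r-\sD^{\cb}_\alpha(\cP\|\cQ)\big).
\]
\end{corollary}

\begin{proof}
By \eqref{eq:additivity}, $\sD^{\cb}_\alpha(\cP^{\otimes n}\|\cQ^{\otimes n})=n\sD^{\cb}_\alpha(\cP\|\cQ)$. The first claim now follows from (b) at fixed $n$, and the last from (c). For an adaptive strategy, \eqref{eq:chain} and data processing give $\sD_\alpha(\Theta[\cP]\|\Theta[\cQ])\le n\sD^{\cb}_\alpha(\cP\|\cQ)$. Applying data processing to the final test and keeping only the outcome $M$, we obtain
\[
-\log\eII\le n\sD^{\cb}_\alpha(\cP\|\cQ)+\frac\alpha{\alpha-1}\log\frac1{1-\eI}.
\]
For $\eI\le\epsilon$, divide by $n$, let $n\to\infty$, and then let $\alpha\downarrow1$. By (b), the resulting upper bound on the Stein exponent matches (a).
\end{proof}

\subsection{Pimsner--Popa Indices}

By \eqref{eq:upper} and \eqref{eq:lower}, the number $c$ in Theorem~\ref{thm:common} is the least constant for which $c\cQ-\cP$ is a positive map. When $\tau$ is maximally mixed, this is the index of $\scA\subseteq\scB$ studied by Pimsner and Popa. In that case the formula for $c$ and the extremal projection go back to \cite[Section 6]{PP86}, and Gao, Junge and LaRacuente \cite[Theorem 3.1]{GJL20} identified $\log c$ with the largest sandwiched divergence at each order in $[1/2,\infty]$. The extension to general $\tau$ is due to \cite{SB26}.

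For $\cP=\id$ there is a single value of $k$, and $h_{k,l}=\omega_l$. Theorem~\ref{thm:common} then reduces to \cite[Theorem 3.2]{SB26}. The constant $c_{\cb}=\sum_l\Tr\omega_l^{-1}$ is the index of the conditional expectation $\cQ^*$, which also appears in the entropic duality relations of \cite{BGR26}.

\appendix
\section{Norm formula and block bounds}\label{app:norm}

For completeness, we prove the remaining assertions of \cite[Theorem 3.10]{SB26}. The calculation is a condensed form of the one given there.

Let $\cP,\cQ$ be faithful idempotents with $\im\cQ^*\subseteq\im\cP^*$, in the coordinates \eqref{eq:coordinates}. Fix $\alpha>1$ and put $s=1-1/\alpha$. Let $(\omega_l^{-s})_{kk}$ be the diagonal block of $\omega_l^{-s}$ on $B_{k,l}\otimes C_k$, and set
\[
H_{k,l}=(\iden\otimes\delta_k^{1/2})(\omega_l^{-s})_{kk}(\iden\otimes\delta_k^{1/2}).
\]
With transposes taken in fixed bases, define completely positive maps on $\B{B_{k,l}}$ and $\B{\bigoplus_lB_{k,l}}$ by
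\[
\Lambda_{k,l}(Y)=\Tr_{B_{k,l}}\big[(Y^{\mathsf T}\otimes\iden)H_{k,l}\big],\qquad \Lambda_k(Z)=\sum_l\Lambda_{k,l}(Z_{ll}).
\]
Write $\norm{\Lambda}_{\alpha\to\alpha}=\max_{\norm Z_\alpha=1}\norm{\Lambda(Z)}_\alpha$, where $\norm\cdot_\alpha$ is the Schatten norm. For completely positive $\Lambda$, the maximum is attained at some $Z\ge0$ \cite{Wat05,Aud09}. Let $\sD_\alpha(k,l)$ and $\sD^{\cb}_\alpha(k,l)$ be the divergences of $\cP$ from $\cQ$ when the channel input is restricted to $A_l\otimes B_{k,l}\otimes C_k$.

\begin{proposition}
In this setting, $\sD^{\cb}_\alpha(\cP\|\cQ)=\frac1s\log\max_k\norm{\Lambda_k}_{\alpha\to\alpha}$, and
\[
\sD_\alpha(\cP\|\cQ)\le\max_k\log\sum_l2^{\sD_\alpha(k,l)},\qquad \sD^{\cb}_\alpha(\cP\|\cQ)\le\max_k\log\sum_l2^{\sD^{\cb}_\alpha(k,l)}.
\]
Both bounds are equalities if $\omega_l=\bigoplus_kh_{k,l}\otimes\theta_k$ for some operators $h_{k,l}>0$ and full-rank states $\theta_k$.
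\end{proposition}

\begin{proof}
Replacing an input $\rho$ by $\cP(\rho)$ changes neither output. Since $\sD_\alpha$ is jointly quasi-convex, it suffices to consider $\rho=\psi\otimes\delta_k$ with $\psi$ as in \eqref{eq:schmidt}. The computation behind \eqref{eq:moments} gives
\[
\rho^{1/2}\cQ(\rho)^{-s}\rho^{1/2}=\psi\otimes\sum_{l,i}\mu_{l,i}^{1/\alpha}\bra{b_{l,i}}H_{k,l}\ket{b_{l,i}}=\psi\otimes\sum_l\Lambda_{k,l}(Z_l),
\]
where $Z_l^{\mathsf T}=\sum_i\mu_{l,i}^{1/\alpha}\ket{b_{l,i}}\bra{b_{l,i}}$. The $\alpha$-norm of the left side is $2^{s\sD_\alpha(\rho\|\cQ(\rho))}$. Hence
\begin{equation}\label{eq:variational}
2^{s\sD_\alpha(\cP\|\cQ)}=\max_k\max_{(Z_l)}\Big\lVert\sum_l\Lambda_{k,l}(Z_l)\Big\rVert_\alpha,
\end{equation}
where $(Z_l)$ runs over all families with $Z_l\ge0$, $\sum_l\norm{Z_l}_\alpha^\alpha=1$ and $\rank Z_l\le d_{A_l}$. A reference $R\cong\Hil$ removes the rank condition. The norm formula follows, because deleting the off-diagonal blocks of $Z\ge0$ preserves $\Lambda_k(Z)$ and does not increase $\norm Z_\alpha$.

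The same reduction for inputs in one block shows that $N_{k,l}:=2^{s\sD_\alpha(k,l)}$ is the maximum of $\norm{\Lambda_{k,l}(Y)}_\alpha$ over $Y\ge0$ with $\norm Y_\alpha=1$ and $\rank Y\le d_{A_l}$. By the triangle and H\"older inequalities,
\[
\Big\lVert\sum_l\Lambda_{k,l}(Z_l)\Big\rVert_\alpha\le\sum_lN_{k,l}\norm{Z_l}_\alpha\le\Big(\sum_lN_{k,l}^{1/s}\Big)^s.
\]
Together with \eqref{eq:variational}, this is the first bound. If $\omega_l=\bigoplus_kh_{k,l}\otimes\theta_k$, each $\Lambda_{k,l}(Z_l)$ is a nonnegative multiple of $\delta_k^{1/2}\theta_k^{-s}\delta_k^{1/2}$. Both steps are then equalities when $Z_l$ is a maximizer for $N_{k,l}$, rescaled so that $\norm{Z_l}_\alpha^\alpha$ is proportional to $N_{k,l}^{1/s}$. The stabilized statements follow in the same way without the rank conditions.
\end{proof}

By Theorem~\ref{thm:B}, the stabilized formula and bound extend to $\cP^{\otimes n},\cQ^{\otimes n}$ after multiplication by $n$.

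\end{document}
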